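\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}

\title{Low-Rank Spectral Deferred Correction with Stiffness-Independent Error Bounds for Regular Solutions of Linear Matrix Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SDC-mBUG method of Li, Jiang and Cheng combines spectral deferred correction with implicit low-rank Galerkin steps. It is intended for stiff linear matrix differential equations. Its error bound, of order $\min(K+1,P+1)$ for $K$ corrections on $P+1$ nodes, nevertheless requires $hL<1$ and has a constant that depends on the Lipschitz constant $L$.

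We remove $L$ from both places. We assume that the operator is semi-bounded and has finite order in a scale of discrete Sobolev norms, and that the solution and the source have regularity $\nu$ in this scale, with a known bound. We add to the method a rank-preserving limiter that acts only on iterates violating this bound. With no other change, the global order on Gauss--Lobatto nodes is at least $\min(K+1-K(K+3)/(2\nu),2P)$, uniformly in the stiffness. If the operator is also semi-bounded in the stronger norms, and the Galerkin steps and truncations use these norms, the order is $\min(K+1,2P)$ as soon as $\nu\ge K+2$.

Cross terms may be stiff, and we need neither parabolic smoothing nor a small tangent projection error. Hence the results apply to smooth solutions of transport, degenerate diffusion and Schr\"odinger equations without a CFL condition. We also show that under the same assumptions the original third-order scheme can diverge.
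\end{abstract}

\section{Introduction}

We study low-rank time integration of
\begin{equation}\label{eq:ode}
X'(t)=F(X(t),t):=\cL X(t)+G(t),\qquad \cL X=\sum_{i=1}^sA_iXB_i^\top,\qquad 0\le t\le T,
\end{equation}
where $X(t)\in\R^{m_1\times m_2}$ and $G(t)$ is given in factored form. When \eqref{eq:ode} comes from a partial differential equation (PDE), the Lipschitz constant $L=\|\cL\|$ tends to infinity under mesh refinement. We seek error bounds of high order that survive this limit.

Dynamical low-rank approximation \cite{KL} and the basis update and Galerkin (BUG) integrators \cite{CL,CKL} are accurate if $F$ is nearly tangent to the low-rank manifold. The merge-BUG (mBUG) method \cite{AC} avoids this condition by adding the row and column spaces of $F$ to the bases. Li, Jiang and Cheng \cite{LJC} raise its order by spectral deferred correction (SDC) \cite{DGR}. For step size $h$, $K$ corrections and $P+1$ nodes, their main theorem bounds the local error of this SDC-mBUG method by
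\begin{equation}\label{eq:old}
C\big(\delta+h^{\min(K+2,P+2)}\big),\qquad\text{provided that } hL\le\gamma<1.
\end{equation}
Here $\delta$ collects the truncation tolerances, and $C$ depends on $L$. So \eqref{eq:old} only covers step sizes that an explicit method could also take.

The recent high-order bounds for BUG integrators \cite{NR,HKS,Zh} and for rank-controlled step truncation \cite{DSZ} also depend on $L$. Stiffness has been treated by splitting or exponential methods when the dominant part has the form $AX+XB^\top$, whose flow preserves the rank \cite{OPW,CV,SG,BDS}, and by space-time methods for parabolic problems \cite{BF}. The work closest to ours is that of Hu and Yu \cite{HY}, who address the open problem of mesh-independent bounds raised in \cite[Section~8]{Rev}. They confine the iterates to an energy ball that is invariant under singular value truncation. Their convergence theorems allow nonlinear equations, but they are of first order and require the full backward Euler system to be solved up to a small residual. None of these works gives a stiffness-independent bound of high order for stiff cross terms without parabolic smoothing. The rotation $u_t=yu_x-xu_y$ is a basic example.

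Theorem~\ref{thm:main} gives such a bound. We assume that $\cL$ is semi-bounded with constant $\mu$ and loses one index in a scale of weighted norms. We also assume that the source is regular and that the exact solution is bounded by a known number $\rho$ at index $\nu$. After a limiter is inserted in the SDC-mBUG method, we obtain for $h\le1$ and $\mu h\le\frac12$
\[
\|X_n-X(t_n)\|\le e^{\mu t_n}\big(\|X_0-X(0)\|+Ct_n\rho\,h^p\big),
\]
with $C$ independent of $L$, the dimensions, the ranks and the singular values. The tolerances may have the same orders as in \cite{LJC}. We consider two variants.
\begin{itemize}
\item In the \emph{plain} variant the limiter is the only change, and $p\ge\min\big(K+1-\frac{K(K+3)}{2\nu},2P\big)$. We do not assume that the equation propagates regularity.
\item In the \emph{graded} variant the early correction levels work in stronger norms, in which $\cL$ must also be semi-bounded. Then $p=\min(K+1,2P)$ for $\nu\ge K+2$.
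\end{itemize}
The ceiling $2P$ is known for full-rank SDC on nonstiff problems \cite{HZ}. Our main contribution is the uniformity in $L$, which fails without the limiter (Proposition~\ref{prop:unstable}).

The limiter has classical precedents. Smoothing is used to enlarge stable time steps in \cite{HSW}, and Kreiss and Oliger \cite{KO} stabilize the Fourier method by damping only those coefficients that exceed a prescribed decay. Constraining an approximation to a compact set that contains the solution goes back to Ivanov \cite{Iv}. In our proof the limiter keeps the iterates regular without increasing the error. Regularity then makes the Galerkin steps accurate, although the bases may contain arbitrarily rough vectors.

Section~\ref{sec:background} fixes the notation and recalls the method of \cite{LJC}. Section~\ref{sec:method} introduces the limiter and contains the analysis. Section~\ref{sec:examples} verifies the assumptions for several PDEs and gives two counterexamples, and Section~\ref{sec:conclusions} lists what remains open.

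\section{Background review}\label{sec:background}

\subsection{Notations and preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Complex matrices are handled in the same way, with real parts of inner products.

Let $\Lambda_1\in\R^{m_1\times m_1}$ and $\Lambda_2\in\R^{m_2\times m_2}$ be symmetric, with eigenvalues $\lambda_{1,a},\lambda_{2,b}\ge1$. A typical choice is a discretization of $1-\partial_x^2$ and $1-\partial_y^2$. For integers $j\ge0$ put
\[
\langle Y,Z\rangle_j=\tfrac12\langle\Lambda_1^jY,\Lambda_1^jZ\rangle+\tfrac12\langle Y\Lambda_2^j,Z\Lambda_2^j\rangle .
\]
In the eigenbases, the corresponding norm is given by $\|Z\|_j^2=\sum_{a,b}\frac12(\lambda_{1,a}^{2j}+\lambda_{2,b}^{2j})Z_{ab}^2$. So $\|Z\|_0=\|Z\|$, the norms increase with $j$, and H\"older's inequality gives
\begin{equation}\label{eq:interp}
\|Z\|_1\le\|Z\|^{1-1/\nu}\|Z\|_\nu^{1/\nu}.
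\end{equation}
Here and below $\nu\ge2$ is a fixed integer. For $\omega>0$, let $\Pi_\omega$ set to zero the entries $Z_{ab}$ with $\max(\lambda_{1,a},\lambda_{2,b})>\omega$. Comparing weights, we find
\begin{equation}\label{eq:cutoff}
\|\Pi_\omega Z\|_{j+1}\le\omega\|Z\|_j,\qquad \|Z-\Pi_\omega Z\|_i\le\sqrt2\,\omega^{i-j}\|Z\|_j\quad(i\le j).
\end{equation}
If $Z=Z'+Z''$ and $j\le\nu-2$, then \eqref{eq:cutoff} with $\omega=1/h$ yields
\begin{equation}\label{eq:inverse}
h\|Z\|_{j+1}\le\|Z\|_j+\sqrt2\,h^{\nu-j}\big(\|Z'\|_\nu+h^{-1}\|Z''\|_{\nu-1}\big).
\end{equation}
We also use the sets
\[
\cK_r=\{Z:\ \|\Lambda_1^\nu Z\|\le r,\ \|Z\Lambda_2^\nu\|\le r\},\qquad r>0.
\]
Every $Z\in\cK_r$ has $\|Z\|_\nu\le r$, and every $Z$ with $\sqrt2\|Z\|_\nu\le r$ lies in $\cK_r$.

Let $Z=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition. A \emph{truncation with tolerance $\varepsilon$ in the norm $\|\cdot\|_j$} is any matrix
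\[
\cT_\varepsilon Z=\sum_i\theta_i\sigma_iu_iv_i^\top\quad\text{with}\quad 0\le\theta_i\le1,\qquad \|Z-\cT_\varepsilon Z\|_j\le\varepsilon.
\]
Hard truncation takes $\theta_i=1$ if $\sigma_i>\vartheta$ and $\theta_i=0$ otherwise. Soft truncation takes $\theta_i=\max(1-\vartheta/\sigma_i,0)$. In both cases $\vartheta$ is chosen to remove as much as the tolerance permits. Since the $v_i$ are orthonormal,
\[
\|\Lambda_1^l\cT_\varepsilon Z\|^2=\sum_i\theta_i^2\sigma_i^2\|\Lambda_1^lu_i\|^2\le\|\Lambda_1^lZ\|^2,
\]
and likewise on the right. Thus \emph{a truncation increases none of the norms $\|\cdot\|_l$ and maps $\cK_r$ into itself}; see also \cite[Lemma~4.1]{HY}. The same formula evaluates $\|Z-\cT_\varepsilon Z\|_j$ from the factors.

\subsection{The SDC-mBUG method}\label{sec:sdcmbug}

Let $P,K\ge1$ and $t_n=nh$. Let $0=c_0<\dots<c_P=1$ be the Gauss--Lobatto nodes, with Lagrange polynomials $\phi_l$. Define $t_{n,m}$, $\tau_m$, $\alpha_{m,l}$ and $w_{m,l}$ by
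\[
t_{n,m}=t_n+c_mh,\quad \tau_m=t_{n,m+1}-t_{n,m},\quad \alpha_{m,l}=\int_0^{c_m}\phi_l,\quad \tau_mw_{m,l}=h(\alpha_{m+1,l}-\alpha_{m,l}).
\]
Then $\sum_lw_{m,l}=1$. The matrix $\mathsf A=(\alpha_{m,l})$ defines the Lobatto IIIA method, whose weights are its last row and whose order is $2P$ \cite[Section~IV.5]{HW}. With $\mathbf c^i=(c_l^i)_{l=0}^P$, the order conditions include
\begin{equation}\label{eq:order}
(\mathsf A^k\mathbf c^i)_P=\frac{i!}{(i+k)!},\qquad i+k\le2P.
\end{equation}

Given orthonormal bases $\widehat U,\widehat V$, let $\cW$ be the space of all matrices $\widehat US\widehat V^\top$. The \emph{S-step with datum $H$} on the $m$-th subinterval finds $\widehat X\in\cW$ such that
\begin{equation}\label{eq:S}
\langle\widehat X-\tau_mF(\widehat X,t_{n,m+1})-H,\,W\rangle_j=0\qquad\text{for all }W\in\cW.
\end{equation}
This is a generalized Sylvester equation for the small matrix $S$. In \cite{LJC}, all S-steps and truncations use $j=0$.

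One step of the method computes approximations $X^{(k)}_m$ to $X(t_{n,m})$ on the levels $k=1,\dots,K+1$, always with $X_0^{(k)}=X_n$.

\medskip\noindent\textbf{Initial approximation.} For $m=0,\dots,P-1$:
\begin{enumerate}[label=\textbf{Step I-\arabic*},leftmargin=*]
\item Compute $\bar F_m=\cT_{\varepsilon_f}F(X_m^{(1)},t_{n,m})$.
\item Let $\widehat U$ and $\widehat V$ span the column and row spaces of $X_m^{(1)}$ and $\bar F_m$, together with the columns from the K-step and the rows from the L-step. The K-step solves \eqref{eq:S} with $j=0$ and $H=X_m^{(1)}$ on the space of matrices whose rows lie in the row space of $X_m^{(1)}$. The L-step does the same for columns.
\item Perform the S-step with datum $X_m^{(1)}$ and set $X_{m+1}^{(1)}=\cT_{\varepsilon_s}\widehat X$.
\end{enumerate}

\noindent\textbf{Corrections.} For $k=1,\dots,K$:
\begin{enumerate}[label=\textbf{Step C-\arabic*},leftmargin=*]
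\item Compute $F_l^{(k)}=\cT_{\varepsilon_f^{(k)}}F(X_l^{(k)},t_{n,l})$ for $l=0,\dots,P$.
\item Compute $R_m^{(k)}=\cT_{\varepsilon_r^{(k)}}\big(\tau_m\sum_lw_{m,l}F_l^{(k)}-\tau_mF_{m+1}^{(k)}\big)$ for $m=0,\dots,P-1$.
\item For $m=0,\dots,P-1$, let $\widehat U$ and $\widehat V$ span the column and row spaces of $X_m^{(k+1)}$, $F_{m+1}^{(k)}$ and $R_m^{(k)}$. Perform the S-step with datum $X_m^{(k+1)}+R_m^{(k)}$ and set $X_{m+1}^{(k+1)}=\cT_{\varepsilon_s^{(k+1)}}\widehat X$.
\end{enumerate}
The result is $X_{n+1}=X_P^{(K+1)}$. We call this the \emph{original} method, and we collect the tolerances of each level in
\[
\eta_1=\varepsilon_s+h\varepsilon_f,\qquad \eta_{k+1}=\varepsilon_s^{(k+1)}+h\varepsilon_f^{(k)}+\varepsilon_r^{(k)}.
\]
The choice made in \cite{LJC} is $\eta_k=\mathcal O(h^{k+1})$.

\section{Numerical method}\label{sec:method}

\subsection{The limited SDC-mBUG method}

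For $r>0$ we define the limiter
\[
\cQ_rZ=\Phi_1Z\Phi_2,\qquad \Phi_i=(I+\xi_i\Lambda_i^{2\nu})^{-1}.
\]
Here $\xi_1\ge0$ is the least number with $\|\Lambda_1^\nu\Phi_1Z\|\le r$, and $\xi_2\ge0$ is then the least number with $\|\Phi_1Z\Phi_2\Lambda_2^\nu\|\le r$. These norms decrease continuously to zero, so each $\xi_i$ is either zero or the root of a monotone scalar equation. The limiter acts separately on the two factors of $Z$. If the $\Lambda_i$ are diagonal, as in a Fourier or Hermite basis, it only rescales their rows.

Fix $\rho>0$ and indices $j_1,\dots,j_{K+1}$. The \emph{limited} method differs from the original one as follows.
\begin{enumerate}[label=(\roman*)]
\item In Steps I-3 and C-3, $\widehat X$ is replaced by $\cQ_{4\rho}\widehat X$ before it is truncated.
\item The result of the step is $X_{n+1}=\cQ_\rho X_P^{(K+1)}$.
\item The S-steps and truncations use the index $j_1$ in the initial approximation and the index $j_{k+1}$ in the $k$-th correction.
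\end{enumerate}
The \emph{plain} variant has $j_k=0$ for all $k$. It coincides with the original method as long as the iterates respect the bounds in (i) and (ii). The \emph{graded} variant has $j_k=K+1-k$. In both variants $j_{K+1}=0$.

\subsection{Theoretical analysis}

We assume that there are $\mu\ge0$ and $M>0$ such that, for all matrices $Z$ and all $t\in[0,T]$,
\begin{enumerate}[label=(A\arabic*)]
\item $\langle\cL Z,Z\rangle_j\le\mu\|Z\|_j^2$ for $j\in\{j_1,\dots,j_{K+1}\}$;
\item $\|\cL Z\|_j\le M\|Z\|_{j+1}$ for $0\le j\le\nu-1$;
\item $X(t)\in\cK_\rho$, $G\in C^{\nu-1}$, and $\|G^{(i)}(t)\|_{\nu-1-i}\le M\rho$ for $0\le i\le\nu-1$.
\end{enumerate}
For the plain variant, (A1) involves only the Frobenius norm. For the graded variant we require $\nu\ge K+2$, so that $j_k\le\nu-2$ in both cases. Throughout this section,
\begin{equation}\label{eq:h}
0<h\le1,\qquad \mu h\le\tfrac12,
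\end{equation}
and $C$ denotes constants that depend only on $P,K,\nu,M$ and the tolerance constant $C_0$ introduced below.

We need three lemmas. The first says that the limiter cannot move a matrix far from any regular matrix.

\begin{lemma}[Limiter]\label{lem:limiter}
The matrix $\cQ_rZ$ lies in $\cK_r$, has the rank of $Z$, and equals $Z$ if $Z\in\cK_r$. Moreover,
\begin{align}
\|\cQ_rZ-Y\|&\le\|Z-Y\| &&\text{for }Y\in\cK_r,\label{eq:fejer}\\
\|\cQ_rZ-Y\|_j&\le9\|Z-Y\|_j&&\text{for }Y\in\cK_{r/2},\ 0\le j\le\nu.\label{eq:quasi}
\end{align}
\end{lemma}

\begin{proof}
The first assertions follow from the definition, since the $\Phi_i$ are invertible contractions. For the inequalities it suffices to treat $Z\mapsto Z'=\Phi_1Z$, with constants $1$ and $3$, because the same argument applies to the second factor. We may assume $\xi=\xi_1>0$, so that $\|\Lambda_1^\nu Z'\|=r$.

Since $Z-Z'=\xi\Lambda_1^{2\nu}Z'$, every $Y\in\cK_r$ satisfies
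\[
\langle Z-Z',Z'-Y\rangle=\xi\big(r^2-\langle\Lambda_1^\nu Z',\Lambda_1^\nu Y\rangle\big)\ge0.
\]
Hence $\|Z'-Y\|\le\|Z-Y\|$.

Now let $Y\in\cK_{r/2}$ and $\beta=(\nu-j)/(2\nu)$. We apply the inequalities $1/(1+x)\le x^{-\beta}$ and $x/(1+x)\le x^\beta$ to $x=\xi\lambda_{1,a}^{2\nu}$. The first gives
\[
\tfrac r2\le\|\Lambda_1^\nu\Phi_1(Z-Y)\|\le\xi^{-\beta}\|\Lambda_1^j(Z-Y)\|\le\sqrt2\,\xi^{-\beta}\|Z-Y\|_j.
\]
The second, together with $\frac12\lambda_{1,a}^{2\nu-2j}(\lambda_{1,a}^{2j}+\lambda_{2,b}^{2j})\le\lambda_{1,a}^{2\nu}+\lambda_{2,b}^{2\nu}$, then gives
\[
\|Y-\Phi_1Y\|_j\le\xi^\beta\|\Lambda_1^{\nu-j}Y\|_j\le\sqrt2\,\xi^\beta\,\tfrac r2\le2\|Z-Y\|_j.
\]
As $\|\Phi_1(Z-Y)\|_j\le\|Z-Y\|_j$, we conclude that $\|Z'-Y\|_j\le3\|Z-Y\|_j$.
\end{proof}

The exact and the collocation solutions starting from $X_n$ need not stay regular under our assumptions. We therefore construct regular matrices that solve the collocation equations approximately. They are used only in the analysis.

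\begin{lemma}[Comparison stages]\label{lem:stages}
Assume \textup{(A1)--(A3)} and $X_n\in\cK_\rho$. There are $Y_0=X_n$ and $Y_1,\dots,Y_P\in\cK_{2\rho}$ such that the defects
\[
D_m=Y_m-X_n-h\sum_l\alpha_{m,l}F(Y_l,t_{n,l})
\]
satisfy
\begin{equation}\label{eq:defect}
\|D_m\|_j\le C\rho h^{\nu-j},\qquad 0\le j\le\nu-1.
\end{equation}
If $\varphi$ solves \eqref{eq:ode} with $\varphi(t_n)=X_n$, then
\begin{equation}\label{eq:super}
\|Y_P-\varphi(t_{n+1})\|\le C\rho h^q,\qquad q=\min(\nu,2P+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\alpha=\max_m\sum_l|\alpha_{m,l}|$, $\omega=(4\bar\alpha Mh)^{-1}$ and $\Pi=\Pi_\omega$. Consider the system
\[
Z_m=\Pi\Big(X_n+h\sum_l\alpha_{m,l}F(Z_l,t_{n,l})\Big),\qquad m=0,\dots,P.
\]
By \eqref{eq:cutoff} and (A2), its right-hand side is a contraction with factor $\frac14$ in the norm $\max_m\|Z_m\|_\nu$. So there is a unique solution, and $Z_0=\Pi X_n$. By (A3), the number $z=\max_m\|Z_m-\Pi X_n\|_\nu$ satisfies $z\le\frac14(z+2\rho)$. Hence $\sqrt2z\le\frac{2\sqrt2}3\rho<\rho$. Since $\Pi X_n\in\cK_\rho$, we get $Z_m\in\cK_{2\rho}$ and $\|F(Z_l,t_{n,l})\|_{\nu-1}\le3M\rho$.

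Put $Y_m=Z_m$ for $m\ge1$. Then $D_0=0$, and for $m\ge1$
\[
D_m=-(I-\Pi)X_n-h\sum_l\alpha_{m,l}(I-\Pi)F(Z_l,t_{n,l})-h\alpha_{m,0}\cL(I-\Pi)X_n.
\]
By \eqref{eq:cutoff} and (A2), each of the three terms satisfies \eqref{eq:defect}.

To prove \eqref{eq:super}, we compare both matrices with the Taylor polynomial
\[
\psi(\tau)=\sum_{l<q}\frac{\tau^l}{l!}\Theta_l,\qquad \Theta_l=\cL^lX_n+\sum_{i+k+1=l}\cL^kG^{(i)}(t_n).
\]
We have $\|\Theta_l\|_{\nu-l}\le C\rho$ and $\Theta_{l+1}=\cL\Theta_l+G^{(l)}(t_n)$. Therefore
\[
\psi'(\tau)-F(\psi(\tau),t_n+\tau)=\sum_{i\le q-2}\frac{\tau^i}{i!}G^{(i)}(t_n)-G(t_n+\tau)-\frac{\tau^{q-1}}{(q-1)!}\cL\Theta_{q-1},
\]
which has norm at most $C\rho h^{q-1}$ on $[0,h]$. By (A1) with $j=0$ we have $\|e^{t\cL}Z\|\le e^{\mu t}\|Z\|$. Duhamel's formula and \eqref{eq:h} thus give $\|\psi(h)-\varphi(t_{n+1})\|\le C\rho h^q$.

Next write $\mathbf Y=(Y_m)$, $\mathbf D=(D_m)$ and $\mathbf G=(G(t_{n,m}))$. Let $\mathsf A$ act on the index $m$ and $\cL$ on each component. Iterating the definition of $\mathbf D$ gives
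\[
\mathbf Y=\sum_{k<q}h^k\mathsf A^k\cL^k\big(\mathbf c^0X_n+h\mathsf A\mathbf G+\mathbf D\big)+h^q\mathsf A^q\cL^q\mathbf Y.
\]
By (A2), $\|\cL^kZ\|\le M^k\|Z\|_k$ for $k\le\nu$. So the last term is bounded by $C\rho h^q$, and by \eqref{eq:defect} the terms with $\mathbf D$ are bounded by $C\rho h^\nu$. In the $k$-th summand, replace $G$ by its Taylor polynomial of degree $q-2-k$ at $t_n$, which is zero if $k=q-1$. This changes the summand by at most $Ch^q\max_t\|G^{(q-1-k)}(t)\|_k\le C\rho h^q$. The last component of what remains is
\[
\sum_{k<q}h^k(\mathsf A^k\mathbf c^0)_P\,\cL^kX_n+\sum_{i+k+1<q}\frac{h^{i+k+1}}{i!}(\mathsf A^{k+1}\mathbf c^i)_P\,\cL^kG^{(i)}(t_n).
\]
Since $q-1\le2P$, this equals $\psi(h)$ by \eqref{eq:order}.
\end{proof}

\begin{lemma}[Error of one level]\label{lem:level}
In the setting of Lemma~\ref{lem:stages}, one step of the limited method is well defined, and all $X_m^{(k)}$ lie in $\cK_{4\rho}$. The errors $E_k=\max_m\|X_m^{(k)}-Y_m\|_{j_k}$ satisfy
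\begin{align}
E_1&\le C(\eta_1+\rho h^2),\label{eq:E1}\\
E_{k+1}&\le C\Big(\eta_{k+1}+h\max_l\|X_l^{(k)}-Y_l\|_{j_{k+1}+1}+\rho h^{\nu-j_{k+1}}\Big).\label{eq:Ek}
\end{align}
\end{lemma}

\begin{proof}
By (A1) and \eqref{eq:h}, $\langle W-\tau_m\cL W,W\rangle_j\ge\frac12\|W\|_j^2$ for every index $j$ in use. So \eqref{eq:S} is uniquely solvable on every subspace. Testing it with $W=\widehat X-Z$ gives
\begin{equation}\label{eq:galerkin}
\|\widehat X-Z\|_j\le2\|Z-\tau_mF(Z,t_{n,m+1})-H\|_j\qquad\text{for all }Z\in\cW.
\end{equation}
The iterates lie in $\cK_{4\rho}$ by Lemma~\ref{lem:limiter}, because truncation preserves this set.

Fix a level and a subinterval $m$. Let $j$ be the index of the level, let $X_-$ and $X_+$ be its iterates at $t_{n,m}$ and $t_{n,m+1}$, and let $\varepsilon$ be the tolerance used to obtain $X_+$. Write $e_m=\|X_--Y_m\|_j$, $e_{m+1}=\|X_+-Y_{m+1}\|_j$ and $\mathsf F_l=F(Y_l,t_{n,l})$. Put
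\[
(\widetilde F,R)=(\bar F_m,0)\ \text{ on level }1,\qquad(\widetilde F,R)=(F_{m+1}^{(k)},R_m^{(k)})\ \text{ on level }k+1.
\]
In both cases $X_-,\widetilde F,R\in\cW$ and $H=X_-+R$. We use \eqref{eq:galerkin} with the explicit prediction
\[
Z=X_-+\Delta,\qquad\Delta=\tau_m\widetilde F+R,
\]
and we set
\[
\zeta=\Big\|\Delta-\tau_m\sum_lw_{m,l}\mathsf F_l\Big\|_j+\tau_m\|\widetilde F-\mathsf F_{m+1}\|_j.
\]
Since $Y_{m+1}-Y_m=\tau_m\sum_lw_{m,l}\mathsf F_l+D_{m+1}-D_m$, we have
\begin{equation}\label{eq:pred}
\|Z-Y_{m+1}\|_j\le e_m+\zeta+C\rho h^{\nu-j}.
\end{equation}
The residual in \eqref{eq:galerkin} equals
\[
\tau_m(\widetilde F-\mathsf F_{m+1})-\tau_m\cL(Z-Y_{m+1}).
\]
We bound its second term without using $L$. On $\cK_{4\rho}$ we have $\|F\|_{\nu-1}\le5M\rho$, and truncations do not increase this norm. Hence $\|\Delta\|_{\nu-1}\le C\rho h$. Also $\|X_--Y_{m+1}\|_\nu\le6\rho$. Applying \eqref{eq:inverse} to $Z-Y_{m+1}=(X_--Y_{m+1})+\Delta$, we find
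\[
\tau_m\|\cL(Z-Y_{m+1})\|_j\le Mh\|Z-Y_{m+1}\|_{j+1}\le M\|Z-Y_{m+1}\|_j+C\rho h^{\nu-j}.
\]
Together with \eqref{eq:galerkin} and \eqref{eq:pred}, this gives
\begin{equation}\label{eq:hat}
\|\widehat X-Y_{m+1}\|_j\le C(e_m+\zeta+\rho h^{\nu-j}).
\end{equation}
As $Y_{m+1}\in\cK_{2\rho}$, we may apply \eqref{eq:quasi} with $r=4\rho$ and obtain
\begin{equation}\label{eq:rec}
e_{m+1}\le C(e_m+\zeta+\rho h^{\nu-j})+\varepsilon,\qquad e_0=0.
\end{equation}

It remains to bound $\zeta$. On level $k+1$ we have $\|F_l^{(k)}-\mathsf F_l\|_j\le\varepsilon_f^{(k)}+M\|X_l^{(k)}-Y_l\|_{j+1}$. By Step C-2,
\[
\zeta\le\varepsilon_r^{(k)}+Ch\Big(\varepsilon_f^{(k)}+\max_l\|X_l^{(k)}-Y_l\|_{j+1}\Big).
\]
Iterating \eqref{eq:rec} over the $P$ subintervals proves \eqref{eq:Ek}.

On level $1$, \eqref{eq:defect} with index $\nu-1$ gives $\|Y_l-X_n\|_{\nu-1}\le C\rho h$. By (A2), (A3) and $j\le\nu-2$, it follows that $\|\mathsf F_l-\mathsf F_m\|_j\le C\rho h$. Using $\sum_lw_{m,l}=1$, and then \eqref{eq:inverse} with $Z''=0$, we get
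\[
\zeta\le Ch\max_l\|\bar F_m-\mathsf F_l\|_j\le Ch\big(\varepsilon_f+\|X_--Y_m\|_{j+1}+\rho h\big)\le C(h\varepsilon_f+e_m+\rho h^2).
\]
Now \eqref{eq:rec} proves \eqref{eq:E1}.
\end{proof}

\begin{theorem}[Stiffness-independent error of the limited SDC-mBUG method]\label{thm:main}
Assume \textup{(A1)--(A3)} and \eqref{eq:h}, and let $X_0\in\cK_\rho$. Define
\[
p_k=\begin{cases}\nu-1-(\nu-2)(1-1/\nu)^{k-1}&\text{for the plain variant, with }\nu\ge2,\\ k&\text{for the graded variant, with }\nu\ge K+2,\end{cases}
\]
and $p=\min(p_{K+1},2P)$. Suppose that $\eta_k\le C_0\rho h^{p_k+1}$ for $k=1,\dots,K+1$. Then every step in $[0,T]$ satisfies
\begin{equation}\label{eq:local}
\|X_{n+1}-X(t_{n+1})\|\le e^{\mu h}\|X_n-X(t_n)\|+C\rho h^{p+1},
\end{equation}
and for $t_n\le T$
\begin{equation}\label{eq:global}
\|X_n-X(t_n)\|\le e^{\mu t_n}\big(\|X_0-X(0)\|+Ct_n\rho h^p\big).
\end{equation}
The constant $C$ depends only on $P,K,\nu,M$ and $C_0$.
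\end{theorem}

\begin{proof}
The last operation of each step ensures that $X_n\in\cK_\rho$ for all $n$, so the lemmas apply. We show by induction that
\begin{equation}\label{eq:induction}
E_k\le C\rho h^{p_k+1},\qquad k=1,\dots,K+1.
\end{equation}
Since $p_1=1$, the case $k=1$ is \eqref{eq:E1}.

In the graded variant, $j_{k+1}+1=j_k$ and $\nu-j_{k+1}\ge k+2$. So \eqref{eq:Ek} gives
\[
E_{k+1}\le C(\eta_{k+1}+hE_k+\rho h^{k+2})\le C\rho h^{k+2}.
\]
In the plain variant, $\|X_l^{(k)}-Y_l\|_\nu\le6\rho$. So \eqref{eq:Ek} and \eqref{eq:interp} give
\[
E_{k+1}\le C\big(\eta_{k+1}+h\rho^{1/\nu}E_k^{1-1/\nu}+\rho h^\nu\big)\le C\rho h^{p_{k+1}+1},
\]
because $p_{k+1}=(1-1/\nu)(p_k+1)\le\nu-1$. This proves \eqref{eq:induction}.

In both variants $p+1\le\min(\nu,2P+1)$. Since $X(t_{n+1})\in\cK_\rho$, we obtain from \eqref{eq:fejer}, \eqref{eq:induction}, \eqref{eq:super} and (A1) that
\begin{align*}
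\|X_{n+1}-X(t_{n+1})\|&\le\|X_P^{(K+1)}-X(t_{n+1})\|\\
&\le E_{K+1}+\|Y_P-\varphi(t_{n+1})\|+\|\varphi(t_{n+1})-X(t_{n+1})\|\\
&\le C\rho h^{p+1}+e^{\mu h}\|X_n-X(t_n)\|.
\end{align*}
This is \eqref{eq:local}, and summation gives \eqref{eq:global}.
\end{proof}

For a fixed equation, the theorem also raises the order in \eqref{eq:old} with no change to the method.

\begin{corollary}\label{cor:original}
Fix an equation \eqref{eq:ode} with $G\in C^{K+1}$. The original method with $X_0=X(0)$ and $\eta_k=\mathcal O(h^{k+1})$ has global error $\mathcal O(h^{\min(K+1,2P)})$ as $h\to0$.
\end{corollary}

\begin{proof}
Take $\Lambda_1=I$, $\Lambda_2=I$ and $\nu=K+2$, so that all norms are the Frobenius norm. Then (A1)--(A3) hold with $\mu=M=L+1$ and any large $\rho\ge2\max_t\|X(t)\|$. In the graded variant, \eqref{eq:hat}, the bounds on $\zeta$ and \eqref{eq:induction} give $\|\widehat X\|\le2\rho+\mathcal O(h^2)$. The last display of the preceding proof gives $\|X_P^{(K+1)}\|\le\rho/2+\mathcal O(h)$. For small $h$ the limiter therefore never acts, and the graded variant is the original method.
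\end{proof}

\begin{remark}[Order and regularity]
In the plain variant $p_{k+1}=p_k+1-(p_k+1)/\nu$. Hence $p_k\le k$, so tolerances of the orders used in \cite{LJC} are admissible. Summation then gives
\[
p_{K+1}\ge K+1-\frac{K(K+3)}{2\nu}.
\]
In particular, the plain variant has order $2P$ if $K=2P$ and $\nu\ge P(2P+3)$. The graded variant reaches any order $2\le p\le2P$ with $K=p-1$ and $\nu=p+1$. The classical estimate for full-rank A-stable rational schemes of order $p$ uses the same number $p+1$ of powers of the operator \cite{BT}.
\end{remark}

\begin{remark}[The bases and the parameter $\rho$]
The proof only uses that $\cW$ contains $X_-$, $\widetilde F$ and $R$. So the K- and L-steps may be omitted altogether. The number $\rho$ need not be sharp, since (A3) persists when $\rho$ grows and \eqref{eq:global} is linear in $\rho$. If no bound is known, the choice $\rho=|\log h|$ gives the error $\mathcal O(h^p|\log h|)$ for small $h$.
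\end{remark}

\begin{remark}[Approximate solutions]\label{rem:defect}
The curve $X(t)$ enters only in the last display of the proof of Theorem~\ref{thm:main}. So it may be any $C^1$ curve in $\cK_\rho$, if we add $e^{\mu t_n}\int_0^{t_n}\|X'-F(X,t)\|\,dt$ to the right-hand side of \eqref{eq:global}.
\end{remark}

\begin{remark}[Ranks]\label{rem:rank}
Let $\varepsilon=\varepsilon_s^{(K+1)}>0$, and let $r$ be the number of eigenvalues of $\Lambda_1$ below $(8\rho/\varepsilon)^{1/\nu}$. With hard or soft truncation, $\rank X_n\le4r/3$ for all $n\ge1$. Indeed, every matrix in $\cK_{4\rho}$ has $\sum_{i>r}\sigma_i^2\le\varepsilon^2/4$. If its soft truncation is nonzero, then $\varepsilon^2=\sum_i\min(\sigma_i,\vartheta)^2\le r\vartheta^2+\varepsilon^2/4$. Thus at most $r/3$ of the $\sigma_i$ with $i>r$ exceed $\vartheta$, and hard truncation keeps no more. In Examples~\ref{ex:fourier} and~\ref{ex:hermite}, $r$ is bounded independently of the spatial resolution.
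\end{remark}

\section{Examples}\label{sec:examples}

The examples in this section are analytical. The first two verify the assumptions uniformly in the spatial resolution.

\begin{example}[Periodic problems]\label{ex:fourier}
Consider $u_t=\mathsf Lu+f$ on the two-dimensional torus. Let $\mathsf L$ be a differential operator of order $d\ge1$ whose coefficients are finite sums of smooth products $a(x)b(y)$, and assume that $\operatorname{Re}(\mathsf Lv,v)_{L^2}\le\mu\|v\|_{L^2}^2$. This includes transport, anisotropic diffusion with a positive semidefinite diffusion matrix, and Schr\"odinger operators with variable mass.

Let $\mathsf P$ be the projection onto frequencies at most $N_x$ in each variable, and identify its range with coefficient matrices. The Fourier--Galerkin method is \eqref{eq:ode} with $\cL=\mathsf P\mathsf L$ and $G=\mathsf Pf$. Take $\Lambda_1=(1-\partial_x^2)^{d/2}$ and $\Lambda_2=(1-\partial_y^2)^{d/2}$. Then $\|\cdot\|_j$ is equivalent to the $H^{dj}$ norm, and $\mathsf P$ is a contraction in it. So (A2), and (A1) for $j=0$, hold uniformly in $N_x$.

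Suppose that $u\in C([0,T];H^{d\nu})$ and $\partial_t^if\in C([0,T];H^{d(\nu-1-i)})$ for $i<\nu$. Then $X=\mathsf Pu$ satisfies (A3) with $\rho$ independent of $N_x$. It solves \eqref{eq:ode} up to the defect $\mathsf P\mathsf L(I-\mathsf P)u=\mathcal O(N_x^{-d(\nu-1)})$. By Remark~\ref{rem:defect}, the plain variant with $X_0=\mathsf Pu(0)$ satisfies
\[
\max_{t_n\le T}\|X_n-u(t_n)\|_{L^2}=\mathcal O\big(h^p+N_x^{-d(\nu-1)}\big),
\]
with no relation between $h$ and $N_x$.

For the graded variant, let $W=\Lambda_1^{2j}+\Lambda_2^{2j}$, a differential operator of order $2dj$ that commutes with $\mathsf P$. Then (A1) asks for an upper bound on the form of $W\mathsf L+\mathsf L^*W$. For real transport operators and for $\mathsf L=\mathrm i(\Delta-V)$, this operator has order at most $2dj$, so (A1) holds. For uniformly parabolic operators, (A1) follows from G\aa rding's inequality.
\end{example}

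\begin{example}[Rotation and quadratic potentials]\label{ex:hermite}
Pose the pure rotation and Schr\"odinger tests of \cite{LJC} on $\R^2$, and discretize them by the Hermite--Galerkin method. Take $\Lambda_1=x^2-\partial_x^2$ and $\Lambda_2=y^2-\partial_y^2$. Both generators are skew-adjoint quadratic polynomials in $x,y,\partial_x,\partial_y$. They couple the mode $(a,b)$ only to modes at distance at most two, with coefficients $\mathcal O(\lambda)$, where $\lambda=\max(\lambda_{1,a},\lambda_{2,b})$. This gives (A2).

The weights of coupled modes in $\|\cdot\|_j^2$ differ by $\mathcal O(\lambda^{2j-1})$. So the commutator of $\cL$ with the weight has entries $\mathcal O(\lambda^{2j})$, and (A1) holds for every $j$. The case $j=\nu$ yields (A3) for Gaussian initial data. Thus both variants converge uniformly in the number of modes.
\end{example}

We now show that the limiter cannot be omitted from Theorem~\ref{thm:main}. For $\omega\ge1$ consider the equation in $\R^{2\times3}$
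\begin{equation}\label{eq:counter}
X'=JX\Lambda_2,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\Lambda_2=\diag(1,1,\omega),\quad X(0)=\begin{pmatrix}1&0&\omega^{-\nu}\\0&1&0\end{pmatrix}.
\end{equation}
With $\Lambda_1=I$, it satisfies (A1) for every $j$, as well as (A2) and (A3), with $\mu=0$, $M=\sqrt2$ and $\rho=\sqrt3$.

\begin{proposition}\label{prop:unstable}
There is $y\in(0,1)$ with the following property for every fixed $\nu\ge2$ and $C_0$. Apply the original method to \eqref{eq:counter}, with $P=K=2$, $h=1/N$, $\omega=y/h$, $X_0=X(0)$, hard or soft truncation, and $\eta_k\le C_0h^{k+1}$. Then $\|X_N-X(1)\|\to\infty$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Let $r_m^{(k)}(z)$, with $z=h\lambda$, be the iterates of classical SDC for $x'=\lambda x$, $x(0)=1$. The weights are $w_{0,\cdot}=(5,8,-1)/12$ and $w_{1,\cdot}=(-1,8,5)/12$. The deviations $(d_1,d_2)$ from the collocation values equal $\frac{z^2}8(1,2)+\mathcal O(z^3)$ on level $1$. To leading order, a correction maps them to
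\[
d_1'=-\tfrac z{24}(4d_1+d_2),\qquad d_2'=d_1'+\tfrac z{24}(8d_1-7d_2).
\]
This map multiplies $(1,2)$ by $-z/2$. Since the collocation method has order four,
\[
r_2^{(3)}(z)=e^z+\tfrac{z^4}{64}+\mathcal O(z^5),\qquad|r_2^{(3)}(\mathrm iy)|^2=1+\tfrac{y^4}{32}+\mathcal O(y^5).
\]
Fix $y>0$ so small that $g=|r_2^{(3)}(\mathrm iy)|>1$ and $|r_m^{(k)}(\mathrm iy)-1|\le\frac14$ for all $m,k$.

Write the iterates as $[S,x]$ with $S\in\R^{2\times2}$ and $x\in\R^2$. We show by induction over the S-steps that $\cW=\R^{2\times3}$ in each of them, if $N$ is large. As long as this holds, the method is classical SDC perturbed by truncations. The first block then follows SDC for $S'=JS$ with perturbations bounded by the tolerances. Hence, uniformly in $n$ and independently of the third column,
\[
S_m^{(k)}=e^{c_mhJ}S_n+\mathcal O(h^2),\qquad S_n=e^{t_nJ}+\mathcal O(h).
\]
The matrix truncated in Step C-2 therefore has first block $\frac{h^2}8S_n+\mathcal O(h^3)$, and its tolerance is $\mathcal O(h^3)$. Every other truncated matrix has a first block within $\mathcal O(h)$ of a rotation, and tolerance $\mathcal O(h)$. In all cases the ratio of the tolerance to the smallest singular value is $\mathcal O(h)$. So every truncation is a left multiplication by a matrix $I+\mathcal O(h)$. Since $h\omega=y$, the third columns satisfy
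\begin{equation}\label{eq:third}
x_m^{(k)}=\big(r_m^{(k)}(yJ)+\mathcal O(h)\big)x_n.
\end{equation}
In particular $x_n\ne0$ and $\frac12|x_n|\le|x_m^{(k)}|\le2|x_n|$.

The next space $\cW$ contains an iterate $[S,x]$ and a truncation of $J[\widetilde S,\omega\widetilde x]$, where $[\widetilde S,\widetilde x]$ is an iterate already computed in the same step. Their kernels are spanned by $(-S^{-1}x,1)$ and $(-\omega\widetilde S^{-1}\widetilde x,1)$, and these vectors differ for large $\omega$. So their rows span $\R^3$ and their columns span $\R^2$, which completes the induction. Now \eqref{eq:third} gives $|x_N|\ge(g-\mathcal O(h))^N(yN)^{-\nu}\to\infty$.
\end{proof}

Here $hL=y<1$, so even the step size condition in \eqref{eq:old} does not give a uniform global bound. Our last result shows that regularity in space cannot be replaced by regularity in time together with low-rank approximability.

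\begin{proposition}\label{prop:chain}
Fix $P$, $K$, $h=1/N$ and $\delta>0$. There is an equation \eqref{eq:ode} on $[0,1]$, with $s=4$, $X(0)=0$, $\rank G\le1$ and $\cL$ symmetric negative semidefinite, that has the following properties. Each derivative $X^{(i)}$ is bounded by a constant depending only on $i$, and $X(t)$ is always within $\delta$ of a matrix of rank at most two. Yet $\|X_N-X(1)\|\ge\frac13$ for the original method with $X_0=0$, hard or soft truncation, and any tolerances. The same holds for the plain variant with diagonal $\Lambda_1,\Lambda_2$.
\end{proposition}

\begin{proof}
Let $m_1=m_2=\ell\ge3$ and $z=(1,\ell^{-1},\dots,\ell^{-1},1)\in\R^\ell$. Let $E=\diag(z_2/z_1,\dots,z_\ell/z_{\ell-1},0)$, and let $\Sigma$ be the shift matrix with $\Sigma_{i,i+1}=1$. Fix $g\in C_c^\infty(0,1)$ with $g\ge0$ and $\int g=1$. For $\kappa>0$ put
\[
\mathcal CZ=EZ-\Sigma Z\Sigma^\top,\qquad\cL=-\kappa\,\mathcal C^*\mathcal C,\qquad G(t)=g(t)\diag(1,0,\dots,0).
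\]
The derivative $X^{(i)}$ solves the same problem with $g^{(i)}$ in place of $g$, so $\|X^{(i)}\|\le\int|g^{(i)}|$. The operator $\cL$ preserves diagonal matrices. On them it acts tridiagonally, with kernel spanned by $\diag(z)$. Hence, for fixed $\ell$,
\[
X(t)=|z|^{-2}\Big(\int_0^tg\Big)\diag(z)+\mathcal O(\kappa^{-1}),\qquad 2\le|z|^2\le2+\ell^{-1}.
\]
If first $\ell$ and then $\kappa$ are large, $X(t)$ is within $\delta$ of rank two and $X(1)_{\ell\ell}\ge\frac13$.

The row and column spaces of a diagonal matrix are coordinate subspaces, and projections onto such subspaces preserve diagonal matrices. By uniqueness, the K-, L- and S-steps therefore return diagonal matrices, supported on the indices of their bases. Truncation and the limiter also keep a matrix diagonal and do not enlarge its support. Only an evaluation of $F$ in Step I-1 or C-1 can raise the largest occupied index, and by at most one. So $(X_N)_{\ell\ell}=0$ if $\ell>N(P+K(P+1))$.
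\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For regular solutions of semi-bounded linear equations satisfying (A1)--(A3), a rank-preserving limiter makes the SDC-mBUG method converge with high order uniformly in the stiffness. Apart from the one-directional solves in the limiter, only small Galerkin systems are needed. The proof draws its stability from the limiter and the exact flow, so it also covers SDC schemes that are not A-stable, such as the one in Proposition~\ref{prop:unstable}.

We do not know whether the loss $K+1-p_{K+1}$ in the plain variant is sharp. The rank bound in Remark~\ref{rem:rank} reflects regularity alone and, unlike the bounds in \cite{BDS,DSZ}, does not compare with best approximation ranks. Nonlinear equations, tensor formats and a computational study of the limiter are left for future work.

\begin{thebibliography}{99}
\small
\bibitem{AC} D.~Appel\"o and Y.~Cheng. Robust implicit adaptive low rank time-stepping methods for matrix differential equations. arXiv:2402.05347.
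\bibitem{BDS} M.~Bachmayr, M.~Dolbeault, and P.~Sachsenmaier. Iterative thresholding low-rank time integration. arXiv:2507.15848.
\bibitem{BF} M.~Bachmayr and M.~Faldum. A space-time adaptive low-rank method for high-dimensional parabolic partial differential equations. \emph{J. Complexity}, 2024.
\bibitem{BT} P.~Brenner and V.~Thom\'ee. On rational approximations of semigroups. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{CV} B.~Carrel and B.~Vandereycken. Projected exponential methods for stiff dynamical low-rank approximation problems. arXiv:2312.00172.
\bibitem{CKL} G.~Ceruti, J.~Kusch, and C.~Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. \emph{BIT}, 62, 2022.
\bibitem{CL} G.~Ceruti and C.~Lubich. An unconventional robust integrator for dynamical low-rank approximation. \emph{BIT}, 62, 2022.
\bibitem{DSZ} M.~Dolbeault, P.~Sachsenmaier, and F.~Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710.
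\bibitem{DGR} A.~Dutt, L.~Greengard, and V.~Rokhlin. Spectral deferred correction methods for ordinary differential equations. \emph{BIT}, 40, 2000.
\bibitem{Rev} L.~Einkemmer, K.~Kormann, J.~Kusch, R.~G. McClarren, and J.-M. Qiu. A review of low-rank methods for time-dependent kinetic simulations. \emph{J. Comput. Phys.}, 538, 2025.
\bibitem{HZ} T.~Hagstrom and R.~Zhou. On the spectral deferred correction of splitting methods for initial value problems. \emph{Commun. Appl. Math. Comput. Sci.}, 1, 2006.
\bibitem{HW} E.~Hairer and G.~Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, 2nd edition, 1996.
\bibitem{HKS} C.~D. Hauck, J.~Kusch, and S.~Schotth\"ofer. High-order robust basis-update \& Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749.
\bibitem{HSW} P.~J. van der Houwen, B.~P. Sommeijer, and F.~W. Wubs. Analysis of smoothing operators in the solution of partial differential equations by explicit difference schemes. CWI Report NM-R8617, 1986.
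\bibitem{HY} H.~Hu and H.~Yu. An energy-constrained implicit step-and-truncate algorithm and its robust error estimates. arXiv:2610.41606.
\bibitem{Iv} V.~K. Ivanov. On linear problems which are not well-posed. \emph{Dokl. Akad. Nauk SSSR}, 145, 1962.
\bibitem{KL} O.~Koch and C.~Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.
\bibitem{KO} H.-O. Kreiss and J.~Oliger. Stability of the Fourier method. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{LJC} S.~Li, Y.~Jiang, and Y.~Cheng. High-order implicit low-rank method with spectral deferred correction for matrix differential equations. arXiv:2412.09400.
\bibitem{NR} F.~Nobile and S.~Riffaud. High-order BUG dynamical low-rank integrators based on explicit Runge--Kutta methods. arXiv:2502.07040.
\bibitem{OPW} A.~Ostermann, C.~Piazzola, and H.~Walach. Convergence of a low-rank Lie--Trotter splitting for stiff matrix differential equations. \emph{SIAM J. Numer. Anal.}, 57, 2019.
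\bibitem{SG} C.~Scalone and N.~Guglielmi. Convergence of a low-rank Strang splitting for stiff matrix differential equations. arXiv:2602.07437.
\bibitem{Zh} S.~Zhang. Robust high-order BUG integrators without basis augmentation. arXiv:2611.15175.
\end{thebibliography}

\end{document}
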